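# Worst-Case Radar Sensing with Fewer Tones than Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive illumination modulates one linear frequency modulated (LFM) chirp with $L$ tones and samples the stretch processor output $R$ times below the Nyquist rate. We ask what such a radar guarantees for every scene when the number of targets $K$ exceeds $L$. For one transmitter and random tones, the answer is a staircase. If $K=L^\kappa$ with $d<\kappa<d+1$, the smallest gain on $K$-sparse scenes is of order $R^{-d}$, which is the smallest gain of the unmodulated chirp on only $d+1$ targets. We find the exact constant on the first two steps, and its large-$R$ asymptotics on every step. The result holds for fixed $R$ as $L\to\infty$, with at least $L^{2d+7}$ samples. It implies that an arbitrarily small power of $K$ is enough tones for uniform stable recovery by $\ell_1$ minimization. With two or more transmitters there is no staircase: every design has an invisible scene with at most $2L$ targets.

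## I. Introduction

Fine range resolution requires a large bandwidth, and a conventional radar receiver pays for that bandwidth in sampling rate. The compressive illumination scheme analyzed by Sugavanam, Baskar and Ertin [1], following [2], avoids this cost. One narrowband chirp is transmitted at $L$ frequency offsets simultaneously. The echo is dechirped and sampled uniformly, giving $M$ samples for $N=RM$ range bins. The scheme is attractive because $L$ can be small.

The existing analysis says little about small $L$. The support recovery theorems of [1], [2] concern random scenes and take $L$ proportional to $N$. Their guarantees for all scenes use the restricted isometry property (RIP), with probability bounds that depend on the tone density $L/N$. Related results for random convolutions and multiple-input multiple-output (MIMO) radar [3]–[5] draw an independent random variable for every waveform sample.

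We determine what happens in the worst case when the targets outnumber the tones. With one transmitter, stable recovery survives. Each further factor of $L$ in the number of targets multiplies the noise amplification by a factor of order $R$. With several transmitters, even noiseless recovery becomes impossible. Table I compares the guarantees.

| Scenes | Tones | Conclusion | Reference |
|---|---|---|---|
| Random, $K$ targets | $L\propto N$ | Support recovery | [1], [2] |
| All, $K$ targets | Bounds depend on $L/N$ | RIP | [1], [2] |
| All, $K$ targets, one transmitter | $L=K^{1/\kappa}$ | Minimax noise amplification $\asymp R^{\lfloor\kappa\rfloor}$ | Theorems 1, 2 |
| All, $K$ targets, several transmitters | $L\le K/2$ | An invisible scene exists | Theorem 3 |

*Table I. Guarantees for compressive illumination.*

The constant in our answer is the smallest eigenvalue of Slepian's prolate matrix [6]. Demanet and Nguyen [7] showed that this eigenvalue governs super-resolution of a fixed number of spikes from one band. Our contribution is the reduction of a multitone radar with polynomially many targets to that problem.

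The main step shows that every vector with $L^\kappa$ nonzero entries behaves, under the tone operators, like a Gaussian polynomial of degree $\lfloor\kappa\rfloor$. Its closest precedent is the theorem of Bollobás, Lee and Letzter [8] that Hamming balls of fixed radius maximize the largest eigenvalue among equally large subgraphs of a high-dimensional cube. Their compressions use positivity, whereas a smallest singular value depends on cancellation. We instead split the operators into creation and annihilation parts, as in quantum decomposition of graphs [9], with a splitting adapted to the given vector.

The scenes that attain our bound come from commutativity. The same idea underlies the cross relation in blind channel identification [10] and the low-weight codewords of [11].

Section II gives the model, Section III the results, and Section IV the proofs.

## II. System model

### A. System setup

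Write $e(t)=\exp(j2\pi t)$. Range bins are indexed by $\mathbb Z_N$, where $N=RM$ and $R$ is a positive integer. As in [2], the ratio $p$ of the pulse length to the unambiguous delay interval is an integer coprime with $M$.

A *design* consists of tones $f_1,\dots,f_L\in\mathbb Z_N$ and amplitudes $c_i$ with $|c_i|=1$. For one transmitter and one receiver, the sensing matrix of [1] is

$$A(n,m)=\frac1{\sqrt{LM}}\sum_{i=1}^L c_i\,e\Big(\frac{pf_in}{M}-\frac{(f_i+n)m}{N}\Big),\qquad 0\le n<M.$$

Let $\delta_m$ be the standard basis vectors and put $t_i=-pRf_i\in\mathbb Z_N$. Define

$$T\delta_m=\delta_{m+1},\qquad U_i\delta_m=c_i\,e(-f_im/N)\,\delta_{m+t_i},\qquad B(n,m)=M^{-1/2}e(-nm/N).$$

The matrix $B$ describes the unmodulated chirp, and

$$A=BG,\qquad G=\frac1{\sqrt L}\sum_iU_i,\qquad G_r:=T^rGT^{-r}=\frac1{\sqrt L}\sum_i e(rf_i/N)\,U_i. \tag{1}$$

The expression

$$U_iU_k\delta_m=c_ic_k\,e\big(pf_if_k/M-(f_i+f_k)m/N\big)\,\delta_{m+t_i+t_k}$$

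is symmetric in $i,k$. Hence the unitaries $U_i$ commute, and so do the $G_r$.

For $z\in\mathbb C^N$, let $\mu_z$ be the measure on $\mathbb R/\mathbb Z$ with mass $N^{-1}|\sum_m z(m)e(-nm/N)|^2$ at $n/N$. Its total mass is $\|z\|^2$, and

$$\|Bz\|^2=R\,\mu_z\big([0,1/R)\big). \tag{2}$$

Applying $\sum_r b_rT^r$ to $z$ multiplies $\mu_z$ by $|\sum_r b_re(-r\omega)|^2$. If $z$ is supported in one residue class modulo $R$, then $\mu_z$ has period $1/R$, so $\|Bz\|=\|z\|$.

With $N_T$ transmitters and $N_R$ receivers, $L$ is the total number of tones, and tone $i$ is sent by transmitter $\xi_i\in\{0,\dots,N_T-1\}$. A scene has a range profile $x_q$ for each angle bin $q\in\mathbb Z_{N_TN_R}$. For the array of [1], receiver $k\in\{0,\dots,N_R-1\}$ records

$$(Ax)_k=\frac1{\sqrt{N_R}}\sum_q e\Big(\frac{kq}{N_R}\Big)BG^{(q)}x_q,\qquad G^{(q)}=\frac1{\sqrt L}\sum_i e\Big(\frac{\xi_iq}{N_TN_R}\Big)U_i. \tag{3}$$

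### B. Target model

A scene is any vector with at most $K$ nonzero entries. Its support and amplitudes may depend on the design, and no separation is assumed. We observe $y=Ax+w$ with $\|w\|\le\eta$.

### C. Problem statement

Let $\sigma_-(K)$ and $\sigma_+(K)$ be the minimum and maximum of $\|Ax\|$ over $K$-sparse unit vectors. We seek $\sigma_-(K)$ and the worst-case error of

$$x^\sharp\in\arg\min\{\|z\|_1:\ \|Az-y\|\le\eta\}. \tag{4}$$

For an interval $I$ of length $\ell\le1$, define the prolate eigenvalue

$$\lambda_d(\ell)=\min_{\|b\|=1}\frac1\ell\int_I\Big|\sum_{r=0}^d b_re(r\omega)\Big|^2d\omega. \tag{5}$$

It does not depend on the position of $I$. For large $M$, the smallest squared gain of $B$ on $d+1$ adjacent bins tends to $\lambda_d(1/R)$. We have

$$\lambda_0=1,\qquad \lambda_1(\ell)=1-\frac{\sin\pi\ell}{\pi\ell},$$

and Lemma 6 gives, as $\ell\to0$,

$$\lambda_d(\ell)\sim\beta_d\ell^{2d},\qquad \beta_d=\frac{(2\pi)^{2d}}{(2d+1)\binom{2d}{d}^3}.$$

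## III. Recovery guarantees

In the following statements $L\to\infty$. Error terms depend only on $L$ and the fixed parameters.

**Theorem 1.** *Let $N_T=N_R=1$. Fix $R$ and a non-integer $\kappa>0$, and put $d=\lfloor\kappa\rfloor$ and $K=\lfloor L^\kappa\rfloor$. Suppose that $M\ge L^{2d+7}$ and that the tones are independent and uniform on $\mathbb Z_N$. With probability $1-O(L^{-2})$, simultaneously for all choices of the $c_i$,*

$$\gamma_d(R)\,\lambda_d(1/R)-o(1)\ \le\ \sigma_-(K)^2\ \le\ \lambda_d(1/R)+o(1).$$

*Here $\gamma_0(R)=\gamma_1(R)=1$. For every $d$, we have $\inf_R\gamma_d(R)>0$ and $\gamma_d(R)\to1$ as $R\to\infty$.*

**Theorem 2.** *Under the same hypotheses, the following holds with probability $1-O(L^{-2})$ for all choices of the $c_i$. For every $x\in\mathbb C^N$ and $\|w\|\le\eta$,*

$$\|x^\sharp-x\|\le\frac{2+o(1)}{\sqrt{\gamma_d(R)\lambda_d(1/R)}}\,\eta+o(1)\,\frac{\|x-x_{[K]}\|_1}{\sqrt K},$$

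*where $x_{[K]}$ retains the $K$ largest entries of $x$. Conversely, every estimator has error at least $(1-o(1))\eta/\sqrt{\lambda_d(1/R)}$ for some $K$-sparse scene and some $\|w\|\le\eta$.*

**Theorem 3.**

*(a) Let $N_T=N_R=1$, $1\le d<R$ and $K\ge(d+1)L^d$. For every design and every $M$,*

$$\sigma_-(K)\le\binom{2d}{d}^{-1/2}\Big(\frac\pi R\Big)^d\sigma_+(K).$$

*(b) If $N_T\ge2$, then $\sigma_-(2L)=0$ for every design and all $M,R,N_R$.*

*(c) Fix $N_T,N_R,R$ and $0<\kappa<1$. Let each transmitter carry $L/N_T$ independent uniform tones, and let $M\ge L^7$. Then $\sigma_-(\lfloor L^\kappa\rfloor)=1+o(1)$ with probability $1-O(L^{-2})$.*

### A. Discussion

*Theoretical considerations.* Fix $R$ and $0<\epsilon<1/2$. Taking $\kappa$ large in Theorem 2 shows that $K^\epsilon$ tones give uniform stable recovery for all sufficiently large $K\le M^{1/2-\epsilon}$. The noise amplification does not grow with $K$. For $d\le1$, and for every $d$ as $R\to\infty$, program (4) is asymptotically within a factor of two of the best estimator.

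A small RIP constant cannot explain this recovery. By Theorem 3(a), every scaling of every single-transmitter design has RIP constant at least $(2R^2-\pi^2)/(2R^2+\pi^2)$ at order $2L$.

Theorem 2 of [1] asserts the RIP without a hypothesis on the number of tones. Theorem 3(b) shows that such a hypothesis is necessary. The proof in [1] uses the chaos inequality of [3], whose constants depend on the sub-Gaussian norm of the normalized tone selectors. That norm grows with $N/L$.

Our positive results concern on-grid targets, fixed $R$, and sparsity below $\sqrt M$. We give no rate for the $o(1)$ terms. Parts (a) and (b) of Theorem 3 hold at every size.

*Hardware considerations.* The guarantees hold for all tone phases, so the phases can be chosen to reduce peak power. For $1<\kappa<2$, the limiting worst-case loss is $4.4$ dB at $R=2$, $7.6$ dB at $R=3$, and $17.9$ dB at $R=10$. These are values of $\lambda_1(1/R)$, not simulation results. The MIMO ambiguity persists at $R=1$, so it is not caused by undersampling.

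## IV. Proofs

Put $h=d+3$. A *letter* is an element $a\in\{\pm1,\dots,\pm L\}$, and its *index* is $|a|$. Set $t_{-i}=-t_i$ and $U_{-i}=U_i^*$. Call a design *regular* if it has the following properties, where $Q$ is a constant depending only on $d$.

- **(R1)** For $|r|\le L$ and $q\in\mathbb Z_{N_T}$ with $(r,q)\ne(0,0)$, we have $|L^{-1}\sum_i e(rf_i/N+q\xi_i/N_T)|\le L^{-1/4}$.
- **(R2)** Each element of $\mathbb Z_N$ equals $t_{a_1}+\dots+t_{a_{2h}}$ for at most $Q$ tuples of letters with distinct indices. The same holds for the doubled shifts $2t_a$.
- **(R3)** Sums $t_{i_0}+\dots+t_{i_d}$ belonging to different multisets of positive letters are at cyclic distance greater than $L$.

By Lemma 5, random tones are regular with probability $1-O(L^{-2})$. The rest of the argument is deterministic.

For $k\in\{1,2\}$, a *$k$-move* is a starting bin $v$ together with $k$ letters having distinct indices. It ends at $v'=v+t_{a_1}+\dots+t_{a_k}$. Its reverse starts at $v'$ and uses $-a_k,\dots,-a_1$. Given a function $\psi\ge0$ on $\mathbb Z_N$, the *weight* of the move is $L^{-k/2}\psi(v)\psi(v')$.

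**Lemma 1.** *Assume (R2). Let $\psi\ge0$ have support $S$, and let $\mathcal M$ be a set of $k$-moves closed under reversal. Suppose that, for every bin $v$ and index $i$, the moves in $\mathcal M$ starting at $v$ and using index $i$ have total weight at most $\mu\psi(v)^2$. Then $\mathcal M$ has total weight at most*

$$\Big(4h\mu+2\big(Q|S|L^{-h}\big)^{k/(2h)}\Big)\|\psi\|^2.$$

*Proof.* Write the total weight as $W\|\psi\|^2$, and assume $W>4h\mu$. Repeatedly delete a bin $v\in S$ whose moves to undeleted bins have weight less than $W\psi(v)^2/2$. By reversal, each deletion removes weight less than $W\psi(v)^2$. Thus a nonempty set $S'$ survives.

From any $v\in S'$, the moves into $S'$ that avoid up to $2h$ prescribed indices satisfy

$$\sum\psi(v')\ge L^{k/2}(W/2-2h\mu)\psi(v).$$

Start at a maximizer $v_0$ of $\psi$ on $S'$ and concatenate $2h/k$ moves within $S'$, never repeating an index. Summed over these paths, the values of $\psi$ at the endpoints total at least $L^h(W/2-2h\mu)^{2h/k}\psi(v_0)$. By (R2), they total at most $Q|S|\psi(v_0)$. ∎

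Define $(\mathcal Ny)(v)=L^{-1/2}\sum_a y(v+t_a)$.

**Lemma 2.** *Assume (R2). If $y$ has at most $L^{h-1}/3$ nonzero entries, then $\|\mathcal Ny\|\le C_0\|y\|$, where $C_0=4+8h+2Q^{1/(2h)}$. The same holds for the doubled shifts.*

*Proof.* The support of $y$ and its neighbors form a set $S$ of size at most $L^h$. Since $\mathcal N$ is symmetric with nonnegative entries, it suffices to bound $\langle\psi,\mathcal N\psi\rangle$ for nonnegative unit vectors $\psi$ supported in $S$. This is the total weight of all 1-moves.

A move with $\psi(v')>\sqrt L\psi(v)$ has weight at most $\psi(v')^2/L$. These moves and their reverses contribute at most $4$. The remaining moves satisfy Lemma 1 with $\mu=2$. ∎

The next lemma is the main step. Let $g_1,\dots,g_J$ be independent standard complex Gaussian variables. A *polynomial* means a polynomial in these variables and their conjugates.

Put $\Delta=\sum_r\partial_{g_r}\partial_{\bar g_r}$. For $\nu\in\mathbb Z_{\ge0}^{2J}$, the complex Hermite polynomials $H_\nu=\exp(-\Delta)\prod_r g_r^{\nu_r}\bar g_r^{\nu_{J+r}}$ satisfy [12]

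$$\mathbb E\,\overline{H_\nu}H_{\nu'}=\nu!\,\mathbf 1_{\nu=\nu'},\qquad g_rH_\nu=H_{\nu+1_r}+\nu_{J+r}H_{\nu-1_{J+r}}, \tag{6}$$

where $1_r$ denotes a unit multi-index.

**Lemma 3.** *Fix $J$, and consider a sequence of designs satisfying (R2) with $L\to\infty$. For $1\le r\le J$, let $Y_r=L^{-1/2}\sum_{i=1}^L\alpha_r(i)U_i$, where*

$$|\alpha_r(i)|\le1,\qquad \frac1L\sum_i\overline{\alpha_r(i)}\alpha_{r'}(i)\to\mathbf 1_{r=r'}.$$

*Let $x_1,\dots,x_J$ be $L^\kappa$-sparse, with $\sum_r\|x_r\|^2\le1$. There are polynomials $u_r$ of degree at most $d$, with coefficients in a finite-dimensional Hilbert space, such that along a subsequence*

$$\|x_r\|^2\to\mathbb E\|u_r\|^2,\qquad \langle Y_rx_r,Y_{r'}x_{r'}\rangle\to\mathbb E\langle g_ru_r,g_{r'}u_{r'}\rangle.$$

*Proof.* All assertions below are for sufficiently large $L$.

*Step 1: a majorant.* Choose $\kappa+1<\kappa_1<d+2$ and put $\vartheta=L^{-\kappa_1/2}$. Starting from zero, iterate the monotone map

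$$\psi\longmapsto\Big(\sum_r|x_r|^2\Big)^{1/2}+\Big(\frac{\mathcal N\psi}{2C_0}-\vartheta\Big)_+ .$$

Every iterate has norm at most $2$ and at most $JL^\kappa+L^{\kappa_1}$ nonzero entries. Indeed, for such an iterate Lemma 2 gives $\|\mathcal N\psi/(2C_0)\|\le1$, so at most $\vartheta^{-2}$ entries survive the threshold.

The iterates increase to a limit $\psi$ with the same bounds. It satisfies $|x_r|\le\psi$ and

$$\mathcal N\psi\le2C_0(\psi+\vartheta). \tag{7}$$

In particular,

$$\sum_a\psi(v+t_a)\le4C_0\sqrt L\,\psi(v)\qquad\text{whenever }\psi(v)\ge\vartheta. \tag{8}$$

All weights now refer to this $\psi$. Its support has size $o(L^{h-1})$.

*Step 2: levels.* For $s\le\kappa+1$, let $\mathcal V_s$ consist of the sequences of vectors $y$ such that $|y|\le C\psi$ for some constant $C$, and $\psi\ge L^{-s/2-o(1)}$ uniformly on the support of $y$. Take limits of inner products along a fixed free ultrafilter, and identify sequences whose difference has limiting norm zero.

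These inner product spaces increase with $s$. Since $\psi\le2$, we have $\mathcal V_s=\{0\}$ for $s<0$. Inequality (8) holds on the supports of all these vectors.

Delete the entries of $x_r$ at which $\psi<L^{-\kappa/2}/\log L$. This changes $x_r$ by $o(1)$ in norm, and Lemma 2 gives the same for $Y_rx_r$. We may therefore assume $x_r\in\mathcal V_\kappa$.

Put $\Lambda=\sqrt L/\log L$. Call a 1-move within the support of $\psi$ *lowering* if it multiplies $\psi$ by at least $\Lambda$, *raising* if its reverse is lowering, and *flat* otherwise. For coefficients $|\alpha(a)|\le1$, let

$$X_\alpha=L^{-1/2}\sum_a\alpha(a)U_a.$$

Let $X_\alpha^-$, $X_\alpha^+$ and $X_\alpha^0$ retain only the lowering, raising and flat moves, respectively. Define $\mathcal N^0$ in the same way. Reversal gives $(X_\alpha^-)^*=(X_\alpha^*)^+$.

If $y\in\mathcal V_s$ with $s\le\kappa$, then (7) gives $\psi\ge L^{-(s+1)/2-o(1)}$ at every neighbor of its support. Together with (8), this shows that $\mathcal N$, $\mathcal N^0$ and $X_\alpha^+$ map $\mathcal V_s$ into $\mathcal V_{s+1}$. By the definition of lowering and (8), $X_\alpha^-$ maps $\mathcal V_s$ into $\mathcal V_{s-1}$ for $s\le\kappa+1$. Lemma 2 shows that these maps respect the identification of null sequences.

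Flat moves satisfy Lemma 1 with $\mu=2/\log L$, so their total weight is $o(1)$. For $y\in\mathcal V_\kappa$, both $|y|$ and $\mathcal N^0|y|$ are $O(\psi)$. Hence

$$\big\|\mathcal N^0|y|\big\|^2\le C\langle\psi,\mathcal N^0\psi\rangle=o(1). \tag{9}$$

Thus $X_\alpha=X_\alpha^++X_\alpha^-$ on $\mathcal V_\kappa$.

*Step 3: almost all squares are parallel.* Let $E$ be the support of a vector in $\mathcal V_\kappa$, and let $\psi_E$ be the restriction of $\psi$ to $E$. A *square* is a triple $(v;a,a')$ with $a'\ne-a$ such that $v$ and $v'=v+t_a+t_{a'}$ lie in $E$. It has two paths from $v$ to $v'$, one for each order of the letters, and weight $\psi(v)\psi(v')/L$. Inequality (8) holds at all four corners.

Call the square *parallel* if sides carrying the same letter have the same type. We claim that the other squares have total weight $o(1)$.

Squares with $a=a'$ have total weight $O(L^{-1/2})$, by Lemma 2 for the doubled shifts. Squares with a flat side have total weight at most $4\langle\mathcal N^0\psi_E,\mathcal N\psi_E\rangle=o(1)$, by (9). Discard both families.

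By (8), each side of a remaining square multiplies $\psi$ by $L^{\pm1/2+o(1)}$. The two paths therefore contain equally many lowering moves. If the square is not parallel, one of two cases occurs.

1. *Both paths lower and then raise.* By (8), only $O(\log L)$ lowering moves leave $v$, and $\psi(v')=O(\log L)\psi(v)$. These squares have total weight $O(\log^3L/L)$.

2. *Both paths raise and then lower.* This family is closed under reversal and under exchange of the two letters. For a fixed raising move $(v;a)$, inequality (8) gives
$$\sum_{a'}\psi(v+t_a+t_{a'})\le4C_0\sqrt L\,\psi(v+t_a)\le4C_0(\log L)\psi(v).$$
Lemma 1 applies with $k=2$ and $\mu=O(\log L/L)$, and gives total weight $o(1)$.

This proves the claim.

*Step 4: commutation relations.* On $\mathcal V_\kappa$ we have

$$[X_\alpha^-,X_\beta^-]=0,\qquad [X_\alpha^-,X_\beta^+]=\Big(\lim\frac1L\sum_a\alpha(-a)\beta(a)\Big)\mathrm{Id}. \tag{10}$$

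To see this, apply the difference of the two sides to $y\in\mathcal V_\kappa$ and call the result $z\in\mathcal V_\kappa$. Expand one factor of $\langle z,z\rangle$ over pairs of letters, taking $E$ to be the support of $|y|+|z|$. Parallel squares cancel because the $U_a$ commute. The other squares contribute $o(1)$ by Step 3.

It remains to consider $a'=-a$. These terms vanish in the first commutator. In the second, they multiply $y(v)$ by

$$\frac1L\sum_{a\text{ raising at }v}\alpha(-a)\beta(a)-\frac1L\sum_{a\text{ lowering at }v}\beta(-a)\alpha(a).$$

By (8), at most $4C_0\sqrt L\Lambda=o(L)$ letters fail to be raising at $v$. This proves (10).

*Step 5: the polynomials.* Put $D_r=(Y_r^*)^-$ and $D_{J+r}=Y_r^-$. On $\mathcal V_\kappa$, the preceding steps give

$$[D_i,D_k]=0,\qquad [D_i,D_k^*]=\mathbf 1_{i=k},\qquad Y_r=D_r^*+D_{J+r}.$$

Call a vector a *vacuum* if every $D_i$ annihilates it. Every $y\in\mathcal V_\kappa$ has an expansion

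$$y=\sum_{|\nu|\le d}(D^*)^\nu z_\nu,\qquad z_\nu\in\mathcal V_{\kappa-|\nu|}\text{ a vacuum}. \tag{11}$$

Indeed, any product of $d+1$ operators $D_i$ annihilates $y$, because $\kappa-d-1<0$. For $y\ne0$, let $m$ be the largest order at which some $D^\nu y$ is nonzero. For $|\nu|=m$, the vectors $z_\nu=D^\nu y/\nu!$ are vacua. The vector $y-\sum_{|\nu|=m}(D^*)^\nu z_\nu$ is annihilated by all products of order $m$, so induction proves (11).

Moving annihilation operators to the right gives

$$\langle(D^*)^\nu z,(D^*)^{\nu'}z'\rangle=\nu!\,\mathbf 1_{\nu=\nu'}\langle z,z'\rangle$$

for vacua $z\in\mathcal V_{\kappa+1-|\nu|}$ and $z'\in\mathcal V_{\kappa+1-|\nu'|}$. This calculation uses commutators only on $\mathcal V_\kappa$. It holds for any ordering of the factors, so the ordering is immaterial.

By (6), the correspondence $(D^*)^\nu z\mapsto H_\nu z$ preserves inner products and turns $Y_r$ into multiplication by $g_r$. Apply it to the expansions (11) of the $x_r$. Only finitely many vacua and limits are involved, so the coefficient space is finite-dimensional and the limits are attained along a subsequence. ∎

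**Lemma 4.** *Let $u_1,\dots,u_J$ be polynomials as in Lemma 3, with $\sum_r\mathbb E\|u_r\|^2=1$. For an interval $I$ of length $\ell\le1$, put*

$$V_\omega=\sum_r e(r\omega)g_ru_r,\qquad \mathcal E=\frac1\ell\int_I\mathbb E\|V_\omega\|^2d\omega.$$

*(a) If $d\le1$, then $\mathcal E\ge\lambda_d(\ell)$.*

*(b) For every $d$, we have $\mathcal E\ge(1-o(1))\beta_d\ell^{2d}$ as $\ell\to0$, uniformly over $J\le\ell^{-3/2}$ and the polynomials.*

*Proof.* Summing over coordinates reduces both statements to scalar coefficients.

(a) The case $d=0$ is orthogonality. For $d=1$, write $u_r=b_r+\sum_s(b_{rs}g_s+b'_{rs}\bar g_s)$. Then

$$\mathbb E|V_\omega|^2\ge\sum_r|b_r|^2+\sum_{r,s}|b'_{rs}|^2+2\sum_r|b_{rr}|^2+\sum_{r<s}|e(r\omega)b_{rs}+e(s\omega)b_{sr}|^2.$$

For every nonzero integer $m$, the mean of $e(m\omega)$ on $I$ has modulus at most $\sin(\pi\ell)/(\pi\ell)$. Averaging proves (a).

(b) Write $\|F\|$ for the Gaussian $L^2$ norm and $[F]$ for the Euclidean norm of the monomial coefficients. Let $F^{k,l}$ be the part of degree $k$ in $g$ and degree $l$ in $\bar g$. Constants below depend only on $d$.

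Suppose $\deg F\le d+1$. By (6), $\|F\|\asymp[\exp(\Delta)F]$. Each coefficient of $\Delta F$ involves at most $J$ coefficients of $F$, and each coefficient of $F$ is used at most $d+1$ times. Hence $[\Delta F]\le C\sqrt J[F]$. Since $\Delta$ lowers both degrees by one, expanding $\exp(\pm\Delta)$ gives

$$\|F^{k,l}\|^2\le CJ^l[F^{k,l}]^2,\qquad [F^{k,l}]^2\le CJ^{(d+1-k-l)/2}\|F\|^2. \tag{12}$$

A monomial of degree $k+1$ in $g$ is divisible by at most $k+1$ of the variables $g_r$. Its coefficient in $V_\omega$ is therefore a trigonometric polynomial with at most $k+1$ terms. Each coefficient of each $u_r^{k,l}$ occurs exactly once among these terms. Lemma 6 and (12) yield

$$\sum_r\|u_r^{k,l}\|^2\le CJ^{l+(d-k-l)/2}\ell^{-2k}\mathcal E\le CJ^{d-k}\ell^{-2k}\mathcal E.$$

For $k<d$, the right side is at most $C\ell^{-2d+1/2}\mathcal E$.

It remains to treat $(k,l)=(d,0)$. Invariance under a common rotation of the $g_r$ makes $V_\omega^{d+1,0}$ orthogonal to the rest of $V_\omega$. Its monomials $g^\nu$ are orthogonal, with squared norms $\nu!\ge(\nu-1_r)!$. With $\tau_d$ as in Lemma 6, it follows that

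$$\mathcal E\ge\tau_d(\ell)\sum_r\|u_r^{d,0}\|^2.$$

The triangle inequality now gives $1\le(\tau_d(\ell)^{-1/2}+C\ell^{-d+1/4})\sqrt{\mathcal E}$. Lemma 6 completes the proof. ∎

*Proof of Theorem 1.* We begin with the lower bound. It suffices to bound the limit of $\|Ax\|^2$ along any sequence of regular designs and $K$-sparse unit vectors for which this limit exists.

Fix $0<2\rho'<\rho\le1/R$ and a unit vector $\varphi\in\mathbb C^J$. Put

$$I=[\rho',\rho-\rho'],\qquad \widehat\varphi(\omega)=\sum_{r=1}^J\varphi_re(r\omega),\qquad \varepsilon=\int_{\rho'\le|\omega|\le1/2}|\widehat\varphi|^2.$$

With $x_r=\varphi_rT^rx$, equation (1) gives

$$\Big\|\sum_r e(r\omega)G_rx_r\Big\|^2=\int|\widehat\varphi(\omega-\omega')|^2\,d\mu_{Gx}(\omega').$$

The integral of this kernel over $\omega\in I$ is at most $1$. It is at most $\varepsilon$ when $\omega'\notin[0,1/R)$. By (2) and Lemma 2,

$$\int_I\Big\|\sum_r e(r\omega)G_rx_r\Big\|^2d\omega\le\frac{\|Ax\|^2}{R}+C_0^2\varepsilon.$$

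Condition (R1) lets us apply Lemma 3 with $Y_r=G_r$. Thus

$$\lim\|Ax\|^2\ge R\big(|I|\mathcal E-C_0^2\varepsilon\big). \tag{13}$$

For $d\le1$, take $\rho=1/R$ and $\varphi_r=J^{-1/2}$. Apply Lemma 4(a), let $J\to\infty$, and then let $\rho'\to0$. This gives the lower bound $\lambda_d(1/R)$.

For $d\ge2$ and small $\rho$, put $k=4d+7$, $m=\lfloor\rho^{-3/2}/k\rfloor$ and $\rho'=\rho^{5/4}$. Choose $\widehat\varphi$ proportional to $e(\omega)(\sum_{r=0}^{m-1}e(r\omega))^k$, so that $J\le|I|^{-3/2}$. The inner sum has modulus at least $2m/\pi$ for $|\omega|\le1/(2m)$, and at most $1/(2|\omega|)$ for $|\omega|\le1/2$. Consequently

$$\varepsilon\le C_d\,m(m\rho')^{-2k}=O(\rho^{2d+2}).$$

Lemma 4(b) and (13) give $\lim\|Ax\|^2\ge RF_d(\rho)$, where $F_d$ does not depend on $R$ and $F_d(\rho)\sim\beta_d\rho^{2d+1}$ as $\rho\to0$. Choose $\rho_d$ so that $F_d>0$ on $(0,\rho_d]$, and set

$$\gamma_d(R)=\frac{R\,F_d(\min\{1/R,\rho_d\})}{\lambda_d(1/R)}.$$

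These numbers are positive and tend to $1$, so their infimum is positive.

For the upper bound, put $z=G_0G_{-1}\cdots G_{-d}\delta_0$. Let $z_r$ be the same product with $G_{-r}$ omitted. Since $GT^r=T^rG_{-r}$ and the factors commute,

$$x=\sum_{r=0}^d b_rT^rz_r\qquad\Longrightarrow\qquad Ax=B\sum_{r=0}^d b_rT^rz. \tag{14}$$

This scene has at most $(d+1)L^d\le K$ targets for large $L$.

By (R3), two terms in the expansion of $z$ occupy the same bin only if their indices form the same multiset. Tuples with a repeated index contribute $O(1/L)$ to $\|z\|^2$. Hence, summing over permutations $\pi$ of $\{0,\dots,d\}$ and using (R1),

$$\|z\|^2=\sum_\pi\prod_{r=0}^d\frac1L\sum_i e\big((\pi(r)-r)f_i/N\big)+O(1/L)=1+o(1).$$

The same argument gives $\|z_r\|=1+o(1)$. Condition (R3) also separates sums of $d$ shifts, so the vectors $T^rz_r$ have disjoint supports. Thus $\|x\|\to\|b\|$.

Finally, (R3) gives $\langle T^mz,z\rangle=0$ for $0<|m|\le L$. Therefore $\mu_z$ converges weakly to Lebesgue measure. By (2) and (14),

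$$\|Ax\|^2\to R\int_0^{1/R}\Big|\sum_r b_re(-r\omega)\Big|^2d\omega.$$

Choose $b$ to minimize this expression among unit vectors. ∎

*Proof of Theorem 2.* We use the block argument of [13]. Choose $\kappa<\kappa'<d+1$ and put $K'=\lfloor L^{\kappa'}\rfloor$. Regularity depends only on $d$. Thus Theorem 1, at any exponent between $\kappa'$ and $d+1$, gives

$$\sigma_-(K+K')^2\ge\gamma_d(R)\lambda_d(1/R)-o(1).$$

Lemma 2 and (2) give $\sigma_+(K')\le C_0\sqrt R$.

Let $z=x^\sharp-x$, and let $S$ index the $K$ largest entries of $x$. Optimality gives $\|z_{S^c}\|_1\le\|z_S\|_1+2\|x_{S^c}\|_1$. Split $S^c$ into blocks $S_1,S_2,\dots$ of size $K'$, in decreasing order of $|z|$. Put $z'=z_{S\cup S_1}$. Then

$$\Sigma:=\sum_{k\ge2}\|z_{S_k}\|\le\sqrt{\frac K{K'}}\Big(\|z'\|+\frac{2\|x_{S^c}\|_1}{\sqrt K}\Big),$$

while $\|Az\|\le2\eta$ gives

$$\sigma_-(K+K')\|z'\|\le2\eta+C_0\sqrt R\,\Sigma.$$

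Since $K/K'\to0$ and $\|z\|\le\|z'\|+\Sigma$, the upper bound follows.

Conversely, choose a $K$-sparse $x$ with $\|Ax\|=\eta$ and $\|x\|=\eta/\sigma_-(K)$. Both $x$ and $-x$ are consistent with $y=0$. Every estimate is at distance at least $\|x\|$ from one of them. ∎

*Proof of Theorem 3.* (a) Use (14) with $\sum_r b_rT^r=(1-e(1/(2R))T)^d$.

If $z=0$, some factor $G_{-r}$ annihilates a nonzero vector $y$ with at most $L^d$ nonzero entries. Then $AT^ry=0$, and there is nothing to prove.

Otherwise, use $|1-e(1/(2R)-\omega)|\le\pi/R$ on $[0,1/R)$. Since $z$ is supported in one residue class modulo $R$, equation (2) gives $\|Ax\|\le(\pi/R)^d\|z\|$. Also,

$$\|z\|=\|BT^rz\|=\|AT^rz_r\|\le\sigma_+(K)\|z_r\|.$$

The vectors $T^rz_r$ occupy different residue classes because $d<R$. Hence $\|x\|^2\ge\binom{2d}{d}\|z\|^2/\sigma_+(K)^2$, which proves (a).

(b) The angle bins $0$ and $N_R$ are distinct and have the same receive factor in (3). Take

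$$x_0=G^{(N_R)}\delta_0,\qquad x_{N_R}=-G^{(0)}\delta_0,$$

and let all other profiles vanish. This scene has at most $2L$ targets, and $Ax=0$ by commutativity. If the scene itself is zero, then $G^{(0)}\delta_0=0$, so $A$ has a zero column.

(c) As in [5], Parseval's identity in the receiver index splits $\|Ax\|^2$ into a sum over classes of $q$ modulo $N_R$. It suffices to treat a unit scene in one class, for which $\|Ax\|=\|B\sum_qG^{(q)}x_q\|$.

Apply Lemma 3 to the operators $T^rG^{(q)}T^{-r}$ and the vectors $\varphi_rT^rx_q$. Its orthogonality hypothesis follows from (R1). Since $d=0$, the polynomials are constant. The derivation of (13) therefore holds with $\mathcal E=1$ and with $N_TC_0^2$ in place of $C_0^2$. The constant window gives $\sigma_-\ge1-o(1)$. By (R3), every column has norm one, so $\sigma_-\le1$. ∎

## V. Conclusion

With one transmitter, $L$ random tones turn the worst-case problem for $L^\kappa$ targets into the single-chirp problem for $\lceil\kappa\rceil$ targets. This gives uniform stable recovery far beyond the RIP range, with the optimal order of noise amplification. With several transmitters, the worst-case gain instead falls from one to zero at $\kappa=1$. The exact gain for $d\ge2$ at fixed $R$, the shape of the transitions at integer $\kappa$, and the extension beyond $K=\sqrt M$ remain open.

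## Appendix: Additional lemmas

**Lemma 5.** *If $M\ge L^{2d+7}$, independent uniform tones, divided equally among a fixed number of transmitters, are regular with probability $1-O(L^{-2})$.*

*Proof.* For $r=0$, the sums in (R1) vanish. For $0<|r|\le L$, their terms are independent and centered. Hoeffding's inequality and a union bound give (R1).

The shifts $t_i$ are independent and uniform on the subgroup $R\mathbb Z_N$, which has order $M$. The difference of two sums in (R3) contains some $t_i$ with a nonzero coefficient of modulus at most $d+1$. It takes any prescribed value with probability at most $(d+1)/M$. Thus (R3) fails with probability $O(L^{2d+3}/M)$.

For (R2), put $k=2h$, so that $M\ge L^{k+1}$. The sunflower lemma [14] states that among more than $k!(m-1)^k$ sets of size $k$, some $m$ have all pairwise intersections equal. Suppose that an element has sufficiently many representations. Apply the lemma to their index sets with $m=2^k(k+3)$, and select $k+3$ representations with the same signs on the common intersection.

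After cancelling that intersection, we obtain $k+3$ equal signed sums over disjoint nonempty index sets. There are $O(L^{k(k+3)})$ possible such families. For each, equality has probability $M^{-(k+2)}$. The total probability is $O(L^{-2})$.

Doubling is at most two-to-one on $\mathbb Z_N$, so doubling $Q$ covers the second assertion of (R2). ∎

The last lemma is essentially known [6], [7]. We prove the form that we use.

**Lemma 6.** *Let $\tau_d(\ell)$ be the infimum in (5) when $\{0,\dots,d\}$ is replaced by an arbitrary set of $d+1$ integers. Then $\tau_d(\ell)\ge C_d^{-1}\ell^{2d}$ for $0<\ell\le1$. As $\ell\to0$, we have $\tau_d(\ell)\sim\lambda_d(\ell)\sim\beta_d\ell^{2d}$.*

*Proof.* Assume $d\ge1$ and $I=[-\ell/2,\ell/2]$. Let $P(\omega)=\sum_{r\in S}b_re(r\omega)$ with $|S|=d+1$, and let $\|P\|_I^2$ be its mean square on $I$.

Fix $r\in S$. For each other $s\in S$, apply the operator $P\mapsto P(\cdot+h_s)-e(sh_s)P$, where

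$$h_s=\min\{\ell/(2d),\,1/(2|r-s|)\}.$$

This removes frequency $s$. It multiplies the coefficient at $r$ by a number of modulus at least $4|r-s|h_s$. After all $d$ operations, we have a sum of $2^d$ unimodular multiples of translates of $P$, each by at most $\ell/2$. Integration over the left half of $I$ gives

$$|b_r|\prod_{s\ne r}\min\{1,\ell|r-s|\}\le C_d\|P\|_I. \tag{15}$$

This proves the first assertion.

The monic Legendre polynomial $\Pi$ of degree $d$ on $I$ minimizes the mean square among monic polynomials of that degree, and

$$\|\Pi\|_I^2=\frac{\ell^{2d}}{(2d+1)\binom{2d}{d}^2}.$$

The trigonometric polynomial $\Pi((e(\omega)-1)/(2\pi j))$ equals $\Pi(\omega)+O(\ell^{d+1})$ on $I$. Its squared coefficient norm tends to $(2\pi)^{-2d}\binom{2d}{d}$. Hence $\tau_d\le\lambda_d\le(1+o(1))\beta_d\ell^{2d}$.

Conversely, suppose that $\|b\|=1$ and $\|P\|_I=O(\ell^d)$. Apply (15) to the largest coefficient. For small $\ell$, it shows that $S$ has bounded diameter, so we may translate $S$ into a fixed finite set. With $m_k=\sum_r b_rr^k$,

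$$P(\omega)=\sum_{k=0}^d\frac{m_k(2\pi j\omega)^k}{k!}+O(\ell^{d+1}).$$

Equivalence of norms on polynomials gives $m_k=O(\ell^{d-k})$. Lagrange interpolation then gives

$$b_r=m_d\prod_{s\ne r}(r-s)^{-1}+O(\ell).$$

If exactly $i$ elements of $S$ precede $r$, then $\prod_{s\ne r}|r-s|\ge i!(d-i)!$. Summing squares shows that $|m_d|/d!\ge\binom{2d}{d}^{-1/2}-O(\ell)$. The minimality of $\Pi$ now gives $\|P\|_I^2\ge(1-o(1))\beta_d\ell^{2d}$. ∎
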